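# An Exponential Barrier to Byzantine Robustness for Nonlinear Semi-Norm Contractions with Applications to Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When all agents are honest, distributed fixed-point iterations for semi-norm contractions have optimal rates, and the semi-norm affects only the constants. We show that this breaks down with Byzantine agents. Suppose that $f=\varepsilon N$ of $N$ agents are Byzantine and the others hold heterogeneous $\beta$-contractions. Let $D$ be the accuracy that one honest agent can guarantee alone. The best possible error is $\Theta(\varepsilon D)$. It is reached in $\tilde O(1/(1-\beta))$ rounds in the sup-norm, and in every semi-norm if $\varepsilon\le(1-\beta)/12$. We prove that, once $\varepsilon\ge136(1-\beta)$, there is a norm within a factor $2$ of the sup-norm in which every algorithm needs exponentially many rounds in $f$ to get an error below $D/16$. This holds for randomized algorithms, noiseless replies and non-adaptive adversaries. For average-reward $Q$-learning, we show that every aggregation rule fails at a Byzantine fraction of the same order, $1-\beta$.

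## 1 Introduction

Many distributed methods in reinforcement learning (RL) and optimization seek a fixed point of an average of local operators. A server broadcasts $Q_t$, agent $i$ returns an estimate $u_t^i$ of $H_i(Q_t)$, and the server sets

$$
Q_{t+1}=Q_t+\alpha_t\big[\Phi(u_t^1,\dots,u_t^N)-Q_t\big],\tag{1}
$$

where $\Phi$ is usually the mean. Convergence comes from a semi-norm $\upsilon$ and a factor $\beta\in(0,1)$ such that

$$
\upsilon\big(H_i(Q)-H_i(Q')\big)\le\beta\,\upsilon(Q-Q')\qquad\forall Q,Q'\in\mathbb R^d.\tag{2}
$$

Discounted $Q$-learning uses the sup-norm. Average-reward $Q$-learning uses the span, $\|x\|_{\rm sp}=\max_jx(j)-\min_jx(j)$.

Naskar, Thoppe, and Gupta (2025) obtain parameter-free $\tilde O(1/\sqrt{NT})$ rates for the Polyak–Ruppert average of (1). They handle a general semi-norm by passing to an equivalent monotone norm, at the cost of a constant factor. Their agents are honest, and they name adversarial data as a direction for future work. We ask how far such an extension can go.

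A Byzantine agent may reply arbitrarily. The usual defence is to make $\Phi$ robust (Blanchard et al. 2017; El Mhamdi et al. 2018; Yin et al. 2018). Maity and Mitra (2026a,b) develop robust discounted $Q$-learning for agents that share one environment.

For heterogeneous agents, the closest work is in optimization. Gupta and Vaidya (2020) and Liu, Gupta, and Vaidya (2021) give two kinds of methods. Exhaustive search over subsets of agents tolerates a constant Byzantine fraction. Gradient filters are efficient, but their guarantees need extra conditions, such as a Byzantine fraction below an inverse condition number.

The lower bounds we know of do not decide whether such a search is necessary. Karimireddy, He, and Jaggi (2022) and Allouah et al. (2023) prove error floors and breakdown points that hold however long the algorithm runs. Shi et al. (2025) prove polynomial oracle lower bounds.

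| Reference | Semi-norm | Byzantine fraction | Error | Rounds |
|---|---|---|---|---|
| Naskar et al. (2025) | any | $0$ | $\to0$ | polynomial in accuracy |
| Theorem 3.2(a) | sup-norm | $\le1/4$ | $O(\varepsilon D)$ | $\tilde O(1/(1-\beta))$ |
| Theorem 3.2(a) | any | $\le(1-\beta)/12$ | $O(\varepsilon D)$ | $\tilde O(1/(1-\beta))$ |
| Theorem 3.2(b) | any | $\le1/4$ | $O(D)$ | $\tilde O(N/(1-\beta))$ |
| Theorem 3.2(c) | any | $\le1/4$ | $O(\varepsilon D)$ | $\binom Nf\tilde O(1/(1-\beta))$ |
| **Theorem 3.1** | near sup-norm or span | $\ge136(1-\beta)$ | $<D/16$ | $\Omega(\varepsilon e^{f/2200})$ **needed** |

*Table 1: Error and round complexity. All rows after the first concern noiseless replies.*

The **key highlights** of this work are the following.

1. We prove an **exponential lower bound for all algorithms** on a problem that exhaustive search solves. To our knowledge, it is the first such bound for Byzantine-robust fixed-point computation. Its threshold, $\varepsilon\asymp1-\beta$, is tight up to a constant.

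2. **Norm equivalence does not preserve robustness.** The sup-norm is easy, while norms arbitrarily close to it are exponentially hard.

3. For **average-reward $Q$-learning**, no choice of $\Phi$ in (1) tolerates a fraction $2(1-\beta)$. In the discounted case, the trimmed mean tolerates $1/4$.

## 2 Problem Setup and Our Goal

There are $N$ agents, of which $f\ge1$ are Byzantine, and $\varepsilon:=f/N\le1/4$. The honest set $\mathcal I\subset[N]$ is fixed in advance and is unknown to the server. Each $i\in\mathcal I$ has an operator $H_i$ satisfying (2). The target is a fixed point $Q^*$ of the honest average:

$$
\upsilon\big(H(Q^*)-Q^*\big)=0,\qquad H:=\frac1{N-f}\sum_{i\in\mathcal I}H_i .
$$

We assume that, for some $G,R>0$,

$$
\max_{i\in\mathcal I}\upsilon\big(H_i(Q^*)-Q^*\big)\le G,\qquad \upsilon(Q^*)\le R.\tag{3}
$$

Put

$$
D:=\frac G{1-\beta}.
$$

By (2) and (3), each honest agent's own fixed point is within $D$ of $Q^*$. Thus $D$ is the accuracy available without collaboration.

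In each round the server broadcasts a query $Q\in\mathbb R^d$. Honest agents return $H_i(Q)$ exactly, and Byzantine agents return anything. An *algorithm* is any randomized rule that chooses $T$ queries adaptively and then outputs $\hat Q$. It knows $\upsilon,\beta,f,G$ and $R$, sees who sent each reply, and has unlimited memory and computation.

Our goal is to find how many rounds are needed to make $\upsilon(\hat Q-Q^*)$ much smaller than $D$.

## 3 Main Result and RL Applications

Section 3.1 gives the lower bound and the complementary upper bounds. Section 3.2 treats $Q$-learning.

### 3.1 Round Complexity of Byzantine-Robust Fixed-Point Computation

**Theorem 3.1.** *Let $\delta\in(0,1]$, $G>0$ and $R=D$, and suppose that*

$$
\frac{136(1-\beta)}{\delta}\le\varepsilon\le\frac14 .
$$

*Put $r=3\lceil 2200/(\varepsilon\delta)\rceil$, and let $T$ be an integer with*

$$
1\le T\le \frac{e^{\delta f/2200}}{2r}.
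$$

*Then there are a dimension $d\le(2rT)^r$ and a norm $\upsilon$ on $\mathbb R^d$, with $\|\cdot\|_\infty\le\upsilon\le(1+\delta)\|\cdot\|_\infty$, such that every $T$-round algorithm has an instance on which*

$$
\mathbb P\Big(\upsilon(\hat Q-Q^*)\ge\frac{\delta D}{16}\Big)\ge\frac12 .
$$

*The same holds on $\mathbb R^{2d}$ for a semi-norm with $\|\cdot\|_{\rm sp}\le\upsilon\le(1+\delta)\|\cdot\|_{\rm sp}$.*

The upper bounds use known methods, which we analyse under (2) and (3). The *trimmed mean* discards the $f$ largest and $f$ smallest values in each coordinate and averages the rest (Yin et al. 2018). *Minimum-diameter averaging* takes the mean of $N-f$ replies of least $\upsilon$-diameter (El Mhamdi et al. 2018). Part (c) is an exhaustive search in the manner of Liu et al. (2021). Let

$$
K:=1+\Big\lceil\frac2{1-\beta}\ln\Big(1+\frac{2R}{\varepsilon G}\Big)\Big\rceil .
$$

**Theorem 3.2.**

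*(a) Suppose that $\upsilon=\|\cdot\|_\infty$ and $\Phi$ is the trimmed mean, or that $\varepsilon\le(1-\beta)/12$ and $\Phi$ is minimum-diameter averaging. For any stepsizes in $[0,1]$, iteration (1) satisfies*

$$
\upsilon(Q_T-Q^*)\le \upsilon(Q_0-Q^*)\exp\Big(-\frac{1-\beta}2\sum_{t<T}\alpha_t\Big)+12\varepsilon D .
$$

*(b) In every semi-norm, error $4D$ is achievable in $NK$ rounds.*

*(c) In every semi-norm, error $8\varepsilon D$ is achievable in $\binom NfK$ rounds.*

**Remark 3.3 (Optimal Error).** Order $\varepsilon D$ cannot be beaten, by the standard argument of Karimireddy et al. (2022). On $\mathbb R$, let $N-f$ agents reply $\beta q$ and let the other $f$ reply $\beta q+G$. The Byzantine agents could be the second group or $f$ members of the first. The corresponding targets are $0$ and $fD/(N-f)$.

**Remark 3.4 (Phase Transition).** Take $\delta=1$, fix $\varepsilon$ and $\beta$, and let $N$ grow. With polynomially many rounds, the optimal worst-case error over semi-norms is $\Theta(\varepsilon D)$ if $\varepsilon\le(1-\beta)/12$, and $\Theta(D)$ if $\varepsilon\ge136(1-\beta)$. In the second regime, for $\varepsilon<1/128$, reaching error $8\varepsilon D$ takes $2^{\Theta(N)}$ rounds. For smaller $\delta$, the theorem improves on Remark 3.3 whenever $\delta\gg\varepsilon$.

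**Remark 3.5 (Scope of the Lower Bound).** The honest operators in our instances satisfy Assumptions $\mathcal A_1$–$\mathcal A_3$ of Naskar et al. (2025); see Appendix A. Each Byzantine agent simply evaluates a fixed $\beta$-contraction. The bound also covers local steps and agent-specific queries, provided that $T$ counts all points at which operators are evaluated.

### 3.2 Reinforcement Learning Applications

**Exponentially discounted $Q$-learning.** Bellman operators with discount factor $\gamma$ satisfy (2) in the sup-norm with $\beta=\gamma$. By Theorem 3.2(a), the noiseless iteration with the trimmed mean reaches error $O(\varepsilon D)$ for every $\varepsilon\le1/4$, however close $\gamma$ is to $1$.

**Average-reward $Q$-learning.** With a single action, the Bellman operator is $H_i(Q)=\mathcal R_i+\mathcal P_iQ$, where $\mathcal P_i$ is a stochastic matrix. This case already defeats iteration (1).

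**Theorem 3.6.** *Let $2(1-\beta)\le\varepsilon\le1/4$ and $p=\lceil1/\varepsilon\rceil$, and let $\Phi:(\mathbb R^p)^N\to\mathbb R^p$ be any function. There are $p$-state, single-action Markov decision processes for the honest agents, constant Byzantine replies, and a point $Q_0$ such that:*

1. *The honest Bellman operators are $\beta$-contractions in the span and have a common fixed point $Q^*$ modulo constants.*
2. *For every stepsize sequence, (1) gives $Q_t=Q_0$ for all $t$.*
3. *$\|Q_0-Q^*\|_{\rm sp}\ge\|Q^*\|_{\rm sp}>0$.*

**Remark 3.7.** The Polyak–Ruppert average also stays at $Q_0$. For $\varepsilon\le(1-\beta)/12$, letting $G\downarrow0$ in Theorem 3.2(a) shows that a common fixed point is found from every start. So the threshold has the right order.

**Remark 3.8.** The proof uses a Condorcet cycle, the classical obstruction to supermajority voting (Greenberg 1979). Related configurations appear in multidimensional Byzantine agreement (Mendes et al. 2015). The limitation of history-free methods found by Karimireddy et al. (2021) is caused by sampling noise, whereas ours needs none.

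## 4 Proof Outline

This section gives the construction for Theorem 3.1 and states the lemmas. The appendices contain all proofs. There are four steps:

1. Choose many candidate Byzantine sets that are well spread over the agents.
2. Define the norm and a family of public operators.
3. For each candidate, perturb the public operators into contractions that nearly agree at a hidden fixed point.
4. Show that one query detects the perturbation for few candidates.

Throughout, let

$$
s:=r/3,\qquad M:=2rT,\qquad \kappa:=\frac{8(1-\beta)}\delta\le\frac\varepsilon{17}.
$$

We build the instances with $G=2\kappa$, so that $D=16/\delta$. Other values of $G$ follow on replacing each operator $F$ by $Q\mapsto aF(Q/a)$ for a suitable $a>0$.

**Step 1 (Candidate Sets).** Let $B_1,\dots,B_M\subset[N]$. A *panel* is a nonempty set $\pi\subset[M]$ with $|\pi|\le r$. For an agent $i$, write

$$
\pi^i:=\{m\in\pi: i\notin B_m\}.
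$$

Call $i$ *idle* for $\pi$ if $|\pi|>s$ and $|\pi|-|\pi^i|<\varepsilon|\pi|/4$. Otherwise, call $i$ *active* for $\pi$.

**Lemma 4.1.** *There are sets $B_1,\dots,B_M$, each of size $f$, such that every panel has at most $\delta N/34$ idle agents.*

Fix such sets. The algorithm may know them.

**Step 2 (The Norm and the Public Operators).** The coordinates are the pairs $(\pi,m)$, where $\pi$ is a panel and $m\in\pi$. There are at most $M^r$ of them. Define

$$
w(n):=\frac{r+n}{2(1+\delta)},\qquad
\upsilon(v):=\max\Big\{\|v\|_\infty,\ \max_\pi\frac{\big|\sum_{m\in\pi}v(\pi,m)\big|}{w(|\pi|)}\Big\}.\tag{4}
$$

Since $w(n)\ge n/(1+\delta)$ for $n\le r$, we have $\|v\|_\infty\le\upsilon(v)\le(1+\delta)\|v\|_\infty$. The public operator of agent $i$ is

$$
F_i(Q)(\pi,m):=\begin{cases}0,& i\in B_m,\\ (1-\kappa)\,Q(\pi^i,m)+\kappa,& i\notin B_m.\end{cases}\tag{5}
$$

In the second case $m\in\pi^i$, so this is well defined. One can read $Q(\pi,m)$ as a score for the hypothesis that $B_m$ is the Byzantine set. Agents accused by this hypothesis reset its score, and the others push it towards $1$.

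**Step 3 (The Hidden Instances).** For $k\in[M]$, instance $k$ has Byzantine set $B_k$, and each $i\in B_k$ replies $F_i(Q)$. For a panel $\pi\ni k$ of size $r$, let

$$
\ell_{\pi,k}(Q):=Q(\pi,k)-\frac1r\sum_{m\in\pi}Q(\pi,m).
$$

With $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, define the switch

$$
\psi_k(Q):=\operatorname{clip}\Big(\frac{1+\delta/16}2\ \min_{\pi\ni k,\ |\pi|=r}\ell_{\pi,k}(Q)\Big).\tag{6}
$$

It is positive only when $k$ scores above average in every panel of size $r$ containing it.

Let $\sigma_{km}=1$ if $m=k$, and $\sigma_{km}=-1$ otherwise. Set

$$
\theta_k(\pi,m):=\frac{|\{i:i\notin B_k\cup B_m\}|}{|\{i:i\notin B_k\cup B_m,\ i\text{ active for }\pi\}|},
$$

$$
V_i^k(\pi,m):=\sigma_{km}\,\theta_k(\pi,m)\,\mathbf 1\{i\notin B_m,\ i\text{ active for }\pi\}.
$$

Each honest agent $i\notin B_k$ has the operator

$$
H_i^k(Q):=F_i(Q)+\kappa\,\psi_k(Q)\,V_i^k.\tag{7}
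$$

**Lemma 4.2 (Contraction).** *Every $F_i$ and every $H_i^k$ satisfies (2).*

This lemma is the reason for the panel sums in (4). In the sup-norm, $\ell_{\pi,k}$ has Lipschitz constant almost $2$, and the feedback through $\psi_k$ is slightly too strong. The panel sums lower this constant to at most $2-\delta/2$. The sums must then contract too. On a large panel, an active agent resets enough coordinates to pay for its perturbation, and an idle agent adds no perturbation.

**Lemma 4.3 (Fixed Point).** *The target of instance $k$ is $Q^k(\pi,m):=1+\sigma_{km}$. It satisfies (3) with $G=2\kappa$ and $R=D$. Moreover, $\psi_k=1$ in a neighbourhood of $Q^k$.*

**Step 4 (Counting Informative Queries).** When $\psi_k(Q)=0$, all $N$ replies in instance $k$ equal the public ones.

**Lemma 4.4.** *For every $Q\in\mathbb R^d$, at most $r-1$ indices $k$ have $\psi_k(Q)>0$.*

Hence each round tests fewer than $r$ of the $M$ candidates. Their targets are well separated, which gives Theorem 3.1.

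## 5 Conclusions and Future Directions

For general semi-norm contractions, efficient Byzantine-robust collaboration ends at a Byzantine fraction of order $1-\beta$. Beyond it, improving on one honest agent's guarantee by more than a constant factor requires exponentially many rounds. An extension of Naskar et al. (2025) to such fractions must use more than contraction and norm equivalence.

Theorem 3.1 concerns semi-norms close to the span, and its operators are not Bellman operators. For the span itself, Theorem 3.6 covers only iterations of the form (1), and we leave the complexity of general algorithms open. It also remains to close the gap between $e^{\Omega(f)}$ and $\binom Nf$ as $\varepsilon\to0$, and to find sharp rates below the threshold under Markovian noise.

## Appendix A: Proof of Theorem 3.1

**Proof of Lemma 4.1.** Let $\eta=\delta/34$ and $x=\eta f/64$. The choices of $M$ and $s$ give $2\le M\le e^x$ and $xs\ge N$.

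Put each agent into each $B_m$ independently with probability $\varepsilon/2$. By the Chernoff bound, the probability that some $|B_m|$ exceeds $f$ is at most $Me^{-f/6}\le e^{-2x}\le1/4$.

Fix a panel of size $n>s$. The counts $|\pi|-|\pi^i|$, for $i\in[N]$, are independent $\mathrm{Bin}(n,\varepsilon/2)$ variables. Each agent is therefore idle with probability at most $e^{-\varepsilon n/16}$. More than $\eta N$ agents are idle with probability at most

$$
2^Ne^{-\varepsilon n\eta N/16}=2^Ne^{-4xn}\le e^{-3xn}.
$$

There are at most $e^{xn}$ panels of size $n$. So some panel has too many idle agents with probability at most $\sum_{n\ge1}e^{-2xn}\le1/3$.

Some outcome avoids both bad events. Enlarge each of its sets to size exactly $f$. This can only shrink the sets $\pi^i$, so it creates no idle agents. ∎

**Proof of Lemma 4.2.** The numerator of $\theta_k(\pi,m)$ is at least $N-2f\ge N/2$. By Lemma 4.1, the denominator is smaller by at most $\delta N/34$. Hence

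$$
1\le\theta_k(\pi,m)\le\frac1{1-\delta/17}\le1+\frac\delta{16}.\tag{8}
$$

Let $v=Q-Q'$. By (4) and $\delta\le1$,

$$
|\ell_{\pi,k}(v)|\le\Big(1+\frac1{1+\delta}\Big)\upsilon(v)\le\Big(2-\frac\delta2\Big)\upsilon(v).
$$

Taking minima and clipping do not increase Lipschitz constants. With (8), this gives

$$
|\psi_k(Q)-\psi_k(Q')|\,\|V_i^k\|_\infty
\le\Big(1+\frac\delta{16}\Big)^2\Big(1-\frac\delta4\Big)\upsilon(v)
\le\Big(1-\frac\delta8\Big)\upsilon(v).\tag{9}
$$

Let $u=H_i^k(Q)-H_i^k(Q')$. From (5), (7) and (9),

$$
\|u\|_\infty\le\Big[1-\kappa+\kappa\Big(1-\frac\delta8\Big)\Big]\upsilon(v)=\beta\,\upsilon(v).
$$

Next fix a panel $\pi$, and write $n=|\pi|$ and $n'=|\pi^i|$. The public part of $u$ sums over this panel to $(1-\kappa)\sum_{m\in\pi^i}v(\pi^i,m)$, which is zero if $\pi^i$ is empty. Therefore

$$
\Big|\sum_{m\in\pi}u(\pi,m)\Big|
\le\Big[(1-\kappa)w(n')+\kappa\Big(1-\frac\delta8\Big)n\,\mathbf 1\{i\text{ active for }\pi\}\Big]\upsilon(v).
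$$

We show that the bracket is at most $\beta w(n)$. Note that $w(n')\le w(n)$ and $1-\kappa\le\beta$.

- If $i$ is idle, the bracket is at most $(1-\kappa)w(n)$.
- If $n\le s$, then $r\ge3n$, so $w(n)\ge2n/(1+\delta)\ge n$. The bracket is at most $\beta w(n)$.
- If $n>s$ and $i$ is active, then $w(n)-w(n')\ge(n-n')/4\ge\varepsilon n/16$. Since $\kappa\le\varepsilon/17$, we have $(1-\kappa)\varepsilon/16\ge\kappa$. The bracket is at most $(1-\kappa)w(n)$.

Thus $\upsilon(u)\le\beta\upsilon(v)$. Omitting the perturbation proves the claim for $F_i$. ∎

**Proof of Lemma 4.3.** For every panel $\pi\ni k$ of size $r$, we have $\ell_{\pi,k}(Q^k)=2(1-1/r)$. The argument of the clip in (6) is then $(1+\delta/16)(1-1/r)$, which exceeds $1$ because $r>1+16/\delta$. By continuity, $\psi_k=1$ near $Q^k$.

Fix an honest $i$ and a coordinate $(\pi,m)$. If $i\in B_m$, then $m\ne k$, and both $H_i^k(Q^k)$ and $Q^k$ vanish at this coordinate. If $i\notin B_m$, then

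$$
\big(H_i^k(Q^k)-Q^k\big)(\pi,m)
=\kappa\,\sigma_{km}\big[\theta_k(\pi,m)\,\mathbf 1\{i\text{ active for }\pi\}-1\big].
$$

By the definition of $\theta_k$, the right side sums to zero over $i\notin B_k\cup B_m$. Hence $Q^k$ is the fixed point of the honest average.

By (8), each of these entries has absolute value at most $\kappa$. So $\upsilon(H_i^k(Q^k)-Q^k)\le(1+\delta)\kappa\le2\kappa$. Finally, $\upsilon(Q^k)\le4\le D$. ∎

**Proof of Lemma 4.4.** Suppose that $r$ indices have $\psi_k(Q)>0$, and let $\pi$ be the panel they form. Then $\ell_{\pi,k}(Q)>0$ for all $k\in\pi$. This contradicts $\sum_{k\in\pi}\ell_{\pi,k}(Q)=0$. ∎

**Proof of Theorem 3.1.** By Lemmas 4.2 and 4.3, all $M$ instances are admissible. Fix the algorithm's random seed, and run it with every agent replying $F_i(Q)$. This produces queries $Q_0,\dots,Q_{T-1}$ and an output $\hat Q$ that do not depend on $k$.

By Lemma 4.4, all but at most $T(r-1)$ indices $k$ satisfy $\psi_k(Q_t)=0$ for every $t<T$. For each such $k$, induction on $t$ shows that the run on instance $k$ has the same queries, replies and output.

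Distinct targets are at sup-norm distance $2$, so at most one has $\upsilon(\hat Q-Q^k)<1$. The error is therefore below $1$ on at most $T(r-1)+1\le M/2$ instances. Averaging over the seed gives an instance on which the error is at least $1=\delta D/16$ with probability at least $1/2$.

For the span version, define $J:\mathbb R^d\to\mathbb R^{2d}$ and $P:\mathbb R^{2d}\to\mathbb R^d$ by

$$
Jx=\tfrac12(x,-x),\qquad P(y,y')=y-y'.
$$

Then $PJ$ is the identity, $\|Jx\|_{\rm sp}=\|x\|_\infty$, and $\|PY\|_\infty\le\|Y\|_{\rm sp}$. The semi-norm

$$
\upsilon'(Y):=\max\{\|Y\|_{\rm sp},\upsilon(PY)\}
$$

lies between $\|Y\|_{\rm sp}$ and $(1+\delta)\|Y\|_{\rm sp}$, and $\upsilon'(Jx)=\upsilon(x)$.

Replace each operator $F$ by $Y\mapsto JF(PY)+\bar Y\mathbf 1$, where $\bar Y$ is the mean entry of $Y$. This preserves (2) and (3), with target $JQ^k$. The replies at $Y$ can be computed from the original replies at $PY$. Also, $\upsilon'(\hat Y-JQ^k)\ge\upsilon(P\hat Y-Q^k)$. The lower bound therefore carries over. ∎

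**Verification of Remark 3.5.** We have $H_i^k(Q)=b_i(Q)+A_iQ$, where $A_i$ is the linear part of $F_i$. The matrix $A_i$ does not depend on $Q$. The vector $b_i(Q)$ is bounded, and it is constant near $Q^k$ by Lemma 4.3. In the span version, the linear part also fixes $\mathbf 1$. These facts give $\mathcal A_1$. The mixing condition $\mathcal A_2$ is trivial without noise. The iterate bound $\mathcal A_3$ holds because the honest iteration has error at most $\upsilon(Q_0-Q^k)\exp(-(1-\beta)\sum_{j<t}\alpha_j)$.

## Appendix B: Proofs of Theorems 3.2 and 3.6

### B.1 Upper Bounds

**Part (a).** Fix a query $Q$ and let $e=\upsilon(Q-Q^*)$.

First consider the trimmed mean, and fix a coordinate. In that coordinate, honest reply $i$ is at most $Q^*+\beta e+\rho_i$, where $\rho_i$ is the corresponding entry of $H_i(Q^*)-Q^*$. These numbers satisfy $|\rho_i|\le G$ and $\sum_{i\in\mathcal I}\rho_i=0$, so any $N-2f$ of them sum to at most $fG$.

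The trimmed mean is at most the mean of the $N-2f$ largest honest values. It is therefore at most $Q^*+\beta e+2\varepsilon G$. The lower estimate is symmetric, so $\|\Phi-Q^*\|_\infty\le\beta e+2\varepsilon G$.

Next consider minimum-diameter averaging. The honest replies have diameter at most $2(e+G)$, and so do the replies of the selected set $S$. Since $S$ meets $\mathcal I$, a selected reply and an honest reply are within $4(e+G)$ of each other. Pairing $S\setminus\mathcal I$ with $\mathcal I\setminus S$ gives

$$
\upsilon\big(\Phi-H(Q)\big)\le\frac{4f(e+G)}{N-f}\le6\varepsilon(e+G).
$$

Under either hypothesis, it follows that

$$
\upsilon(\Phi-Q^*)\le\Big(1-\frac{1-\beta}2\Big)e+6\varepsilon G.
$$

Substituting this into (1) and iterating proves (a).

**Part (b).** For each agent in turn, start at $0$ and follow that agent's replies for $K$ rounds. For an honest agent, the error obeys $e_{t+1}\le\beta e_t+G$. Its endpoint is thus within $D+\beta^KR\le9D/8$ of $Q^*$.

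Select $N-f$ endpoints of least diameter and output any of them. The selection has diameter at most $9D/4$ and contains an honest endpoint. The error is at most $27D/8\le4D$.

**Part (c).** For each $S\subset[N]$ of size $N-f$, start at $0$ and follow the mean reply of $S$ for $K$ rounds. Let $Q$ be the last query and $u^i$ its replies. Accept $Q$ if

$$
\max_{i\in S}\upsilon(u^i-Q)\le2G
\qquad\text{and}\qquad
\upsilon\Big(\frac1{|S|}\sum_{i\in S}(u^i-Q)\Big)\le\varepsilon G.
$$

For $S=\mathcal I$, we have $\upsilon(Q-Q^*)\le\beta^{K-1}R\le\varepsilon G/2$, so this point is accepted. Output any accepted $Q$, and let $S$ be its set.

Let $I=S\cap\mathcal I$, so $|I|\ge N/2$, and let $H_I$ be the mean of the operators in $I$. Removing at most $f$ terms from the sums over $S$ and over $\mathcal I$ gives

$$
\upsilon(H_I(Q)-Q)\le\frac{N\varepsilon G+2fG}{|I|}\le6\varepsilon G,
\qquad
\upsilon(H_I(Q^*)-Q^*)\le\frac{fG}{|I|}\le2\varepsilon G.
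$$

Since $H_I$ is a $\beta$-contraction, $(1-\beta)\upsilon(Q-Q^*)\le8\varepsilon G$. ∎

### B.2 Average-Reward Q-Learning

Label the states $0,\dots,p-1$. Divide the agents into groups $0,\dots,p-1$, each of size at most $f$. Consider the replies in which every member of group $j$ sends

$$
u_j(z):=(z-j)\bmod p,\qquad z=0,\dots,p-1.
$$

Let $Q_0$ be the value of $\Phi$ on these replies.

The cyclic differences of $Q_0$ sum to zero, so $Q_0(a)\le Q_0(a-1)$ for some $a$, with indices modulo $p$. Shift the labels of both states and groups so that $a=0$. Make group $0$ Byzantine, with constant reply $u_0$. If it has fewer than $f$ members, add other agents and let each keep its group's constant reply.

Define

$$
Q^*(0)=p,\qquad Q^*(z)=z\quad(1\le z\le p-2),\qquad Q^*(p-1)=-1 .
$$

Then $\|Q^*\|_{\rm sp}=p+1$. For $v=Q_0-Q^*$, we have $\Delta:=v(p-1)-v(0)\ge p+1$, which proves claim 3.

For $j\ne0$, we have $u_j(z)=z-j+p\,\mathbf 1\{z<j\}$. Consequently $u_j-Q^*=-j\mathbf 1+p\chi_j$, where $\chi_j(0)=0$, $\chi_j(p-1)=1$, and $\chi_j(z)=\mathbf 1\{z<j\}$ for the other states. Give the honest members of group $j$ the model

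$$
\mathcal P_j(p-1\mid z)=\frac12+\frac p\Delta\Big(\chi_j(z)-\frac12\Big),\qquad
\mathcal P_j(0\mid z)=1-\mathcal P_j(p-1\mid z),\qquad
\mathcal R_j=u_j-\mathcal P_jQ_0 .
$$

These are valid transition probabilities because $p<\Delta$. The span contraction factor is at most $p/\Delta\le p/(p+1)$. This is at most $\beta$, since $p+1\le2/\varepsilon\le1/(1-\beta)$.

The vector $\mathcal P_jv-p\chi_j$ is constant. Hence so is

$$
\mathcal R_j+\mathcal P_jQ^*-Q^*=u_j-Q^*-\mathcal P_jv .
$$

This proves claim 1. Finally, $\mathcal R_j+\mathcal P_jQ_0=u_j$. The replies at $Q_0$ are thus exactly those used to define $Q_0$, so (1) never moves. This proves claim 2. ∎

## References

- Allouah, Y.; Guerraoui, R.; Gupta, N.; Pinot, R.; and Rizk, G. 2023. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
- Blanchard, P.; El Mhamdi, E. M.; Guerraoui, R.; and Stainer, J. 2017. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*.
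- El Mhamdi, E. M.; Guerraoui, R.; and Rouault, S. 2018. The hidden vulnerability of distributed learning in Byzantium. *ICML*.
- Greenberg, J. 1979. Consistent majority rules over compact sets of alternatives. *Econometrica* 47.
- Gupta, N.; and Vaidya, N. H. 2020. Fault-tolerance in distributed optimization: The case of redundancy. *PODC*.
- Karimireddy, S. P.; He, L.; and Jaggi, M. 2021. Learning from history for Byzantine robust optimization. *ICML*.
- Karimireddy, S. P.; He, L.; and Jaggi, M. 2022. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Liu, S.; Gupta, N.; and Vaidya, N. H. 2021. Approximate Byzantine fault-tolerance in distributed optimization. *PODC*.
- Maity, S.; and Mitra, A. 2026a. Robust federated Q-learning with almost no communication. arXiv:2609.20174.
- Maity, S.; and Mitra, A. 2026b. Learning from unreliable trajectories: Adversarially-robust federated Q-learning. arXiv:2610.06918.
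- Mendes, H.; Herlihy, M.; Vaidya, N.; and Garg, V. K. 2015. Multidimensional agreement in Byzantine systems. *Distributed Computing* 28.
- Naskar, A.; Thoppe, G.; and Gupta, V. 2025. Parameter-free optimal rates for nonlinear semi-norm contractions with applications to Q-learning. arXiv:2508.05984.
- Shi, Q.; Peng, J.; Yuan, K.; Wang, X.; and Ling, Q. 2025. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv preprint.
- Yin, D.; Chen, Y.; Ramchandran, K.; and Bartlett, P. 2018. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*.
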